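# Characterizing Pareto-Optimal Learners in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner commits to an algorithm for a repeated game, and an optimizer with unknown payoffs best-responds to it. The algorithm is *Pareto-optimal* if no other algorithm does as well against every optimizer and better against some. Arunachaleswaran, Collina and Schneider (2024) characterized the Pareto-optimal no-regret algorithms whose set of inducible outcomes, or *menu*, is a polytope. They conjectured that the polytope assumption can be dropped. We answer three questions that they left open: (a) is the conjecture true? (b) which algorithms, of any regret, are Pareto-optimal? (c) what happens in Bayesian games? The conjecture fails in every game in which it is not vacuous. We give an exact characterization for all menus, and a geometric one for all polytopal menus. No first-order criterion covers all menus, because Pareto-optimality of semialgebraic no-regret menus is undecidable in a fixed $2\times10$ game. In generic Bayesian games, low linear swap regret guarantees Pareto-optimality.

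## 1 Introduction

When is one learning algorithm better than another against a strategic opponent? Suppose a learner announces her algorithm for a repeated game, and an optimizer then plays so as to maximize his own long-run payoff. If the learner does not know that payoff, she usually has no single best algorithm. She can still discard an algorithm when another earns at least as much against every optimizer and more against some. The algorithms that survive this test are called Pareto-optimal.

Arunachaleswaran et al. (2024a) introduced this notion and showed that it depends only on an algorithm's *menu*, the convex set of average outcomes that an optimizer can induce. They proved that no-swap-regret algorithms are Pareto-optimal and that Follow-the-Regularized-Leader can be dominated. Their main theorem concerns the face of the menu that is worst for the learner, which we call the *floor*. A no-regret menu that is a polytope is Pareto-optimal exactly when its floor equals that of the no-swap-regret menu.

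**Questions.** A menu need not be a polytope, and a Pareto-optimal algorithm need not have low regret. We take up three questions posed in Section 1.2 of their paper. First, they conjecture that their criterion holds for all no-regret menus. Second, they ask for the full class of Pareto-optimal menus, including those of high regret. Third, they ask for the corresponding theory beyond normal-form games, for example in Bayesian games.

### 1.1 Our Results

We work under the two genericity assumptions of Arunachaleswaran et al. (2024a), and we allow each player's action set to be any polytope.

For the first question, we show that *the conjecture is false in every game in which it has content* (Theorem 4). Either all no-regret menus have the same floor, or some Pareto-optimal no-regret menu has a larger floor than the no-swap-regret menu. The second case covers almost every normal-form game in which the learner has at least three actions and her payoff matrix has no saddle point.

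For the second question, we give two characterizations. A polytopal menu of any regret is Pareto-optimal exactly when it contains the learner's favorite outcome and the optimizer can force each of its lowest vertices, to any accuracy, with a static strategy (Theorem 6). For *all* menus, we give a necessary and sufficient condition in terms of decompositions of optimizer payoffs (Theorem 7). When the condition fails, the proof gives a formula for a dominating menu.

For the third question, both characterizations apply to Bayesian games as stated. We also show that *every algorithm with low linear swap regret is Pareto-optimal*, provided that the minimax strategy against the learner is unique (Theorem 8). Low swap regret for each type separately is not enough (Theorem 9).

**Deciding Pareto-optimality.** The condition in Theorem 7 involves decompositions of unbounded length, and this is unavoidable. In a fixed $2\times10$ game, it is undecidable whether a given semialgebraic no-regret menu is Pareto-optimal (Theorem 10). Hence the conjecture cannot be repaired by any first-order condition on faces, tangent cones or curvature (Corollary 12).

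### 1.2 Related Work

The closest work is that of Arunachaleswaran et al. (2024a), described above. Appendix A covers other work and the origins of our tools.

## 2 Model and preliminaries

**Notation.** We write $\Delta_n$ for the simplex on $n$ actions, and $h_K(u)=\max_{\varphi\in K}u(\varphi)$ for the support function of a compact set $K$. Proofs missing from the main text are in Appendix B.

### 2.1 Games and payoffs

We consider polytope games, introduced by Mansour et al. (2022). The optimizer picks $x$ in a polytope $X$, the learner picks $y$ in a polytope $Y$, and payoffs are bilinear. In a *normal-form game*, $X=\Delta_m$ and $Y=\Delta_n$. In a *Bayesian game* with $C$ learner types, $X=\Delta_m$ and $Y=(\Delta_n)^C$.

An *outcome* is a point of $\Phi=\operatorname{conv}\{x\otimes y\}$, and a *payoff* is a linear functional on the ambient space. By appending a coordinate if needed, we assume that $X$ and $Y$ lie in hyperplanes that miss the origin. Then every affine function on $\Phi$ is a payoff, and every outcome $\varphi$ has linear marginals $x(\varphi)\in X$ and $y(\varphi)\in Y$.

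The learner's payoff $\ell$ is fixed, and we call $\ell(\varphi)$ the *height* of $\varphi$. The *floor* $K^-$ of a compact convex set $K$ is its set of lowest points. Let
$$\mu(x)=\max_{y\in Y}\ell(x\otimes y),\qquad \mathsf{BR}(x)=\arg\max_{y\in Y}\ell(x\otimes y),\qquad v=\min_{x\in X}\mu(x).$$
A minimizer of $\mu$ is a *minimax strategy*. We assume throughout:

- **(A1)** $\ell$ has a unique maximizer $\varphi^+$ on $\Phi$.
- **(A2)** Any vertex of $Y$ that is a best response to some $x$ is the unique best response to some $x'$.

### 2.2 Learning algorithms, menus, and regret

A play of $T$ rounds has outcome $\frac1T\sum_t x_t\otimes y_t$. The menu of an algorithm is the limit, as $T\to\infty$, of the convex hull of the outcomes that the optimizer can induce. Arunachaleswaran et al. (2024a, Theorem 3.3 and Lemma 3.1) prove two facts for normal-form games:

1. A compact convex set $\mathcal M\subseteq\Phi$ is the menu of some algorithm if and only if $\mathcal M_x:=\mathcal M\cap(x\otimes Y)$ is nonempty for every $x\in X$.
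2. Against an optimizer with payoff $u$ who breaks ties in her favor, the learner's long-run payoff is
$$V(\mathcal M,u)=\max\{\ell(\varphi):\varphi\in\mathcal M,\ u(\varphi)=h_{\mathcal M}(u)\}.$$

We take these as the definitions of a *menu* and of its value in any polytope game (see also Arunachaleswaran et al., 2025).

A menu is *no-regret* if it lies in the polytope
$$\mathcal N=\{\varphi\in\Phi:\ell(\varphi)\ge\mu(x(\varphi))\}.$$
We also write
$$\mathcal S=\operatorname{conv}\{x\otimes y:x\in X,\ y\in\mathsf{BR}(x)\}.$$
In a normal-form game, $\mathcal S$ is the menu of every no-swap-regret algorithm. That fact, and the next lemma for normal-form games, are due to Arunachaleswaran et al. (2024a).

**Lemma 1.** *The set $\mathcal S$ is a polytopal no-regret menu containing $\varphi^+$. Every no-regret menu contains $\mathcal S$ and has its floor at height $v$.*

### 2.3 Pareto-domination

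A menu $\mathcal M'$ *weakly dominates* $\mathcal M$ if $V(\mathcal M',u)\ge V(\mathcal M,u)$ for every payoff $u$. It *dominates* $\mathcal M$ if some inequality is also strict. A menu is *Pareto-optimal* if no menu dominates it. In this notation, the conjecture is that a no-regret menu $\mathcal M$ is Pareto-optimal if and only if $\mathcal M^-=\mathcal S^-$.

If $\varphi^+\notin\mathcal M$, then $\operatorname{conv}(\mathcal M\cup\{\varphi^+\})$ dominates $\mathcal M$. Indeed, each optimizer either keeps his choice or moves to $\varphi^+$, and the optimizer with payoff $\ell$ moves. For all other menus, we study domination through the *optimizer's* loss.

**Lemma 2.** *Let $\mathcal M,\mathcal M'$ be menus with $\varphi^+\in\mathcal M$, and let $g=h_{\mathcal M}-h_{\mathcal M'}$.*

1. *$\mathcal M'$ weakly dominates $\mathcal M$ if and only if $g(u+s\ell)\le g(u)$ for all $u$ and all $s\ge0$.*
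2. *In that case $\mathcal M'\subseteq\mathcal M$, and the following are equivalent: $\mathcal M'$ dominates $\mathcal M$; $\mathcal M'\ne\mathcal M$; $\mathcal M^-\not\subseteq\mathcal M'$.*

**Proof.** The one-sided derivative of $h_K$ at $a$ in direction $u$ is the maximum of $u$ over $\arg\max_K a$. So the Lipschitz function $s\mapsto g(u+s\ell)$ has right derivative
$$V(\mathcal M,u+s\ell)-V(\mathcal M',u+s\ell).$$
This proves part 1. By homogeneity, the same derivative formula gives
$$\lim_{s\to\infty}\big(h_K(u+sa)-s\,h_K(a)\big)=\max\{u(\varphi):\varphi\in\arg\max\nolimits_K a\}.\tag{1}$$

Now assume weak domination. Taking $u=\ell$ shows that $\varphi^+\in\mathcal M'$. By (1) with $a=\ell$, we have $g(u+s\ell)\to0$ as $s\to\infty$. Hence $g\ge0$, which means $\mathcal M'\subseteq\mathcal M$.

If $\mathcal M'\ne\mathcal M$, then $g(u)>0$ for some $u$. The right derivative above is then negative somewhere, so $\mathcal M'$ dominates $\mathcal M$. If $\mathcal M^-\subseteq\mathcal M'$, the two floors coincide, and (1) with $a=-\ell$ gives $g(u-s\ell)\to0$. Monotonicity then forces $g\equiv0$. The remaining implications are immediate. ∎

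The next lemma lets one point of the floor force other points into every dominating menu.

**Lemma 3.** *Suppose $\varphi^+\in\mathcal M$ and $\mathcal M'$ weakly dominates $\mathcal M$. If $\mathcal M'$ contains a maximizer of $u$ over $\mathcal M^-$, then for every real $s$ it contains a maximizer of $u-s\ell$ over $\mathcal M$.*

**Proof.** Since $\mathcal M'\subseteq\mathcal M$, the two floors have the same height and the same maximum of $u$. By (1), $g(u-s\ell)\to0$ as $s\to\infty$. This quantity is nonnegative and nondecreasing in $s$, so it is zero for every $s$. ∎

## 3 No-regret menus

In a polytope, one can cut off a vertex of the floor without affecting any optimizer who chooses a higher point. This fails when a curve of extreme points descends to the vertex. We choose the curve so that optimizers who lose its lowest part fall back to $\mathcal S^-$, which is worse for the learner.

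**Theorem 4.** *If $\mathcal N^-=\mathcal S^-$, every no-regret menu is Pareto-optimal. Otherwise there is a Pareto-optimal no-regret menu $\mathcal M$ with $\mathcal M^-\ne\mathcal S^-$. It is the convex hull of $\mathcal S$ and one parabolic arc.*

**Proof.** If $\mathcal M'$ weakly dominates a no-regret menu $\mathcal M$, then $\mathcal S\subseteq\mathcal M'\subseteq\mathcal M$ by Lemmas 1 and 2. In particular, $\mathcal M$ is Pareto-optimal whenever $\mathcal M^-=\mathcal S^-$. This proves the first claim.

Suppose now that $\varphi\in\mathcal N^-\setminus\mathcal S^-$. We first show that $\dim\mathcal N^-\ge2$. The marginal $x=x(\varphi)$ is minimax, and $x\otimes\mathsf{BR}(x)\subseteq\mathcal S^-$. If $\mathcal N^-$ were a segment, two of its points would have marginal $x$, and hence all would. So $x$ would be the unique minimax strategy. There are two cases.

- If $\mathsf{BR}(x)$ contains two points, the line through $\mathcal N^-$ consists of products $x\otimes y$.
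- If $\mathsf{BR}(x)$ is one point, $\mu$ is affine near its unique minimizer $x$. So $x$ is a vertex of $X$.

In both cases $\varphi=x\otimes y(\varphi)$. Since $\ell(\varphi)=v$, this puts $\varphi$ in $\mathcal S^-$, a contradiction.

By (A1), it follows that $\ell(\varphi^+)>v$. Shift and rescale $\ell$ so that $v=0$ and $\ell(\varphi^+)=1$. Pick $q\notin\mathcal S^-$ in the relative interior of $\mathcal N^-$.

Consider the nonzero affine functions $u$ on $\mathcal N^-$ with $u(q)=0$. They form a connected set, since $\dim\mathcal N^-\ge2$. By separation, $\max_{\mathcal S^-}u$ is negative for one of them and positive for its negation. So we can fix one with $\max_{\mathcal S^-}u=0$. After rescaling, $u(q')=1$ for some $q'\in\mathcal N^-$. Extend $u$ to a payoff with $u(\varphi^+)=0$, and define
$$\gamma(t)=(1-t-t^2)\,q+t\,q'+t^2\varphi^+,\qquad \mathcal M=\operatorname{conv}\big(\mathcal S\cup\gamma([0,\tfrac12])\big).$$
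Then $\mathcal S\subseteq\mathcal M\subseteq\mathcal N$, so $\mathcal M$ is a no-regret menu. Its floor is $\operatorname{conv}(\mathcal S^-\cup\{q\})\ne\mathcal S^-$.

Let $\mathcal M'$ weakly dominate $\mathcal M$. It contains $\mathcal S^-$, and so it contains a maximizer of $u$ over $\mathcal M^-$. For large $s$, the payoff $u-s\ell$ is at most $0$ on each of the finitely many vertices of $\mathcal S$. It equals $t-st^2$ at $\gamma(t)$. Its unique maximizer over $\mathcal M$ is therefore $\gamma(1/(2s))$, which lies in $\mathcal M'$ by Lemma 3. Letting $s\to\infty$ gives $q\in\mathcal M'$. Thus $\mathcal M^-\subseteq\mathcal M'$, and $\mathcal M'=\mathcal M$ by Lemma 2. ∎

The second case of the theorem is common.

**Lemma 5.** *Consider a normal-form game with $n$ learner actions. Suppose the minimax strategy is unique, has support size $k\ge2$, and has exactly $k$ pure best responses. Then $\dim\mathcal N^--\dim\mathcal S^-=k(n-2)$.*

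The hypothesis is the usual nondegeneracy of matrix games, and it holds for almost every matrix without a saddle point. A concrete example, with rows for the optimizer and $n$ columns for the learner, is
$$\ell=\begin{pmatrix}1&-1&-1&\cdots&-1\\-\tfrac12&\tfrac12&-1&\cdots&-1\end{pmatrix}.\tag{2}$$
The minimax strategy is $(\frac13,\frac23)$ and $k=2$. So the conjecture already fails in a $2\times3$ game. It also fails in small generic perturbations of rock-paper-scissors.

## 4 General menus

We now drop all assumptions on regret.

### 4.1 Polytopal menus

Call $q\in\mathcal M$ *pinned* if, for every $\varepsilon>0$, there is an $x\in X$ such that $\mathcal M_x$ lies in the open $\varepsilon$-ball around $q$. By playing $x$ in every round, the optimizer then forces an outcome close to $q$. In particular, a pinned point is always a product $x\otimes y$.

**Theorem 6.** *A menu $\mathcal M$ is Pareto-optimal if it contains $\varphi^+$ and every extreme point of $\mathcal M^-$ is pinned. The converse holds in each of the following cases:*

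1. *No extreme point of $\mathcal M^-$ is a limit of extreme points of $\mathcal M$ outside $\mathcal M^-$. This includes all polytopes.*
2. *$\mathcal M^-$ is a single point.*

The proof shows that an extreme point is pinned exactly when it belongs to every menu inside $\mathcal M$. For a no-regret menu, this means that it belongs to $\mathcal S$. So Theorem 6 contains the characterization of Arunachaleswaran et al. (2024a, Theorem 4.1).

### 4.2 Decompositions of payoffs

Fix any menu $\mathcal M$, and write $h=h_{\mathcal M}$. The *rent* of a payoff is the amount the optimizer earns above what he can guarantee against every algorithm:
$$\mathsf{rent}(u)=h(u)-\max_{x\in X}\min_{y\in Y}u(x\otimes y)\ \ge 0.$$
No change of menu can take more than this from him. We transfer this bound from one payoff to another.

A *decomposition* of $u$ starts from the list $(u)$ and applies finitely many of the following operations.

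- **Shift.** Replace an entry $w$ by $w+s\ell$, where $s\ge0$. This is free.
- **Split.** Replace an entry $w$ by two entries $w',w''$ with $w'+w''=w$. This costs $h(w')+h(w'')-h(w)\ge0$.

Fix a target payoff $a\ne0$. The *yield* of a decomposition is the sum of $\lambda$ over its final entries of the form $\lambda a$ with $\lambda>0$. Define
$$\mathsf{price}(a)=\inf\frac{\mathsf{rent}(u)+\text{total cost}}{\text{yield}},$$
where the infimum is over all payoffs $u$ and all their decompositions of positive yield. This quantity depends only on the game and on $\mathcal M$.

**Theorem 7.** *If $\varphi^+\in\mathcal M$, then for every $a\ne0$,*
$$\mathsf{price}(a)=\max\{h_{\mathcal M}(a)-h_{\mathcal M'}(a):\ \mathcal M'\text{ is a menu that weakly dominates }\mathcal M\}.$$
*Consequently, a menu is Pareto-optimal if and only if it contains $\varphi^+$ and every nonzero payoff has price zero.*

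**Proof.** By separation, a nonempty compact convex set $K\subseteq\Phi$ misses $x\otimes Y$ exactly when $h_K(u)<\min_y u(x\otimes y)$ for some $u$. Hence
$$K\text{ is a menu}\iff h-h_K\le\mathsf{rent}.\tag{3}$$

Let $\mathcal M'$ weakly dominate $\mathcal M$, and let $g=h-h_{\mathcal M'}\ge0$. Track the sum of $g$ over the list during a decomposition of $u$. By (3), it starts at no more than $\mathsf{rent}(u)$. By Lemma 2, a shift does not increase it. Since $h_{\mathcal M'}$ is subadditive, a split increases it by at most the cost of the split. It ends at no less than $\text{yield}\cdot g(a)$. So $g(a)\le\mathsf{price}(a)$.

For the reverse inequality, let $p=\mathsf{price}(a)\in[0,\mathsf{rent}(a)]$, and define
$$g(u)=\sup\{p\cdot\text{yield}-\text{total cost}\},$$
where the supremum is over decompositions of $u$. Applying no operations shows that $g\ge0$ and $g(a)\ge p$. The definition of $p$ gives $g\le\mathsf{rent}$. Scaling decompositions shows that $g$ is positively homogeneous. Starting with a shift or with a split gives
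$$g(u)\ge g(u+s\ell)\quad(s\ge0),$$
$$g(w'+w'')\ge g(w')+g(w'')-\big(h(w')+h(w'')-h(w'+w'')\big).$$

The second inequality says that $h-g$ is subadditive. So $h-g$ is the support function of a nonempty compact convex set $\mathcal M'\subseteq\mathcal M$. This set is a menu by (3). It weakly dominates $\mathcal M$ by the first inequality and Lemma 2, and it satisfies $h(a)-h_{\mathcal M'}(a)\ge p$.

The last claim of the theorem follows from part 2 of Lemma 2. ∎

## 5 Bayesian games

Beyond normal-form games, swap regret has several inequivalent generalizations. We use the linear swap regret of Mansour et al. (2022). An outcome $\varphi=\mathbb E[x\otimes y]$ has *no linear swap regret* if
$$\mathbb E[\ell(x\otimes Ay)]\le\ell(\varphi)\qquad\text{for every linear }A\text{ with }AY\subseteq Y.$$
The menu of an algorithm with $o(T)$ linear swap regret consists of such outcomes. Mansour et al. (2022) showed that this guarantee does not stop an optimizer from earning more than his Stackelberg value. It is nevertheless enough for Pareto-optimality.

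**Theorem 8.** *In any polytope game with a unique minimax strategy, every menu whose outcomes have no linear swap regret is Pareto-optimal.*

In a Bayesian game, the proof uses deviations in which one type conditions on the action of another type. These deviations cannot be omitted.

**Theorem 9.** *There is a Bayesian game with two types and a unique minimax strategy in which the outcomes with no swap regret for either type form a dominated menu.*

We do not know whether the uniqueness assumption is needed.

**Question 1.** *Does Theorem 8 hold in games with several minimax strategies?*

## 6 Pareto-optimality is undecidable

A semialgebraic set is given as input by a first-order formula over the reals with rational coefficients.

**Theorem 10.** *Fix a game with rational data and $\dim\mathcal N^--\dim\mathcal S^-\ge16$, such as (2) with $n=10$. It is undecidable whether a given semialgebraic no-regret menu is Pareto-optimal.*

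In Theorem 4, one point of the floor forces a second point to be kept. The second point can force a third, and so on. The next lemma arranges for this process to follow any prescribed relation. Let $Z$ be the unit sphere in $\mathbb R^5$. For $E\subseteq Z\times Z$ and $R\subseteq Z$, write $E(R)$ for the set of successors of points of $R$. Interiors are relative to $Z$.

**Lemma 11.** *Fix a game as in Theorem 10. From a compact semialgebraic $E\subseteq Z\times Z$ and a rational $z_0\in Z$, one can compute a semialgebraic no-regret menu $\mathcal M$ with the following properties.*

1. *Suppose an infinite $E$-path from $z_0$ converges to a point $z_\infty$ with $\{z_\infty\}\times Z\subseteq E$. Then $\mathcal M$ is Pareto-optimal.*
2. *Suppose some closed $R\subsetneq Z$ satisfies $\{z_0\}\cup E(R)\subseteq\operatorname{int}R$. Then $\mathcal M$ is dominated.*

**Proof of Theorem 10.** It is undecidable whether a two-counter machine halts when started with zero counters (Minsky, 1967). Encode a configuration as $(i,c_1,c_2,\tau)\in\mathbb R^4$, where $i$ is the current instruction and $\tau$ counts steps.

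One step of the machine is a translation on each of finitely many closed polyhedra. An increment instruction $i_0$ uses $\{i=i_0\}$. A test-and-decrement instruction uses $\{i=i_0,\,c_j=0\}$ and $\{i=i_0,\,c_j\ge1\}$. These polyhedra are at distance at least $1$ from each other and from every halting configuration.

Identify $Z$ with $\mathbb R^4\cup\{\infty\}$ by stereographic projection. Let $E$ be the graph of the step map together with $\{\infty\}\times Z$. This relation is compact and semialgebraic. Let $z_0$ be the initial configuration.

If the machine runs forever, then $\tau\to\infty$, and part 1 of Lemma 11 applies. Suppose instead that its run is $z_0,\dots,z_K$. Let $R$ be the union of closed Euclidean balls around these points, with radii $0<r_0<\dots<r_K<\frac12$. Where it is defined, the step map sends each ball into the interior of the next, and it is undefined on the last ball. So part 2 applies. Thus $\mathcal M$ is dominated exactly when the machine halts. ∎

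**Corollary 12.** *In these games, Pareto-optimality of no-regret menus is not expressible by a first-order sentence over the reals with rational constants and a predicate for membership in $\mathcal M$. In particular, Theorem 7 fails if the number of operations in a decomposition is capped at any constant.*

**Proof.** Substitute the formula defining $\mathcal M$ for the predicate. The truth of the resulting sentence is decidable (Tarski, 1951), contradicting Theorem 10. With a cap on the number of operations, the condition in Theorem 7 is such a sentence. ∎

## Appendix A. Related Work

Braverman et al. (2018) and Deng et al. (2019) showed that an optimizer can exploit common no-regret algorithms. Arunachaleswaran et al. (2024a) turned to the learner's payoff. Besides the results in the introduction, they exhibited Pareto-optimal menus of high regret. Their proof compares menus through two-dimensional convex curves (their Lemma 4.5). Our Lemma 2 is a support-function form of that comparison, and the sufficiency of $\mathcal M^-=\mathcal S^-$ is essentially their argument. We refute its necessity.

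Menus have since been used to optimize against a prior over opponents (Arunachaleswaran et al., 2024b) and to study several learners at once (Collina et al., 2026). Arunachaleswaran et al. (2025) characterize non-manipulability in polytope games by profile swap regret, which confines the menu to $\mathcal S$. We do not claim the Pareto-optimality of $\mathcal S$ itself as new. Theorem 8 needs only linear swap regret, a weaker guarantee with efficient algorithms (Daskalakis et al., 2025; Anagnostides et al., 2026).

Pareto-optimality is an analogue of admissibility in statistics, and Theorem 7 is in the spirit of the limiting criteria of Stein (1955) and Brown (1971). Splits play the role that mean-preserving spreads play in duality for multidimensional screening (Rochet and Choné, 1998; Daskalakis et al., 2017). Condition (3) is the halfspace condition of Blackwell (1956). Andrade et al. (2022) prove that reachability is undecidable for learning dynamics. Their machine is simulated by a trajectory of play, whereas ours is simulated by the constraints on a dominating menu.

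## Appendix B. Omitted proofs

### B.1 Proof of Lemma 1

The set $\mathcal S$ is the convex hull of the polytopes $\{x:y\in\mathsf{BR}(x)\}\otimes y$, over the vertices $y$ of $Y$. It meets every $x\otimes Y$ and lies in $\mathcal N$. By (A1), $\varphi^+$ is a product $x\otimes y$ with $y\in\mathsf{BR}(x)$, so $\varphi^+\in\mathcal S$.

Let $\mathcal M$ be a no-regret menu, and let $y\in\mathsf{BR}(x)$ be a vertex. By (A2), choose $x'$ with $\mathsf{BR}(x')=\{y\}$. For $\eta\in(0,1]$, the only best response to $x_\eta=(1-\eta)x+\eta x'$ is $y$. Hence $\mathcal M_{x_\eta}=\{x_\eta\otimes y\}$. Letting $\eta\to0$ gives $x\otimes y\in\mathcal M$. Finally, $\ell\ge v$ on $\mathcal N$, and $\mathcal S$ attains $v$. ∎

### B.2 Proof of Lemma 5

Let $x^*$ be the minimax strategy. Then $\mathcal S^-=x^*\otimes\mathsf{BR}(x^*)$ has dimension $k-1$. The outcomes with marginal $x^*$ form a product of $k$ simplices, of dimension $k(n-1)$. The set $\mathcal N^-$ is its slice at height $v$.

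Some two pure best responses have different payoffs on the support of $x^*$. Otherwise $\mu$ would be affine near $x^*$ on the face spanned by that support, contradicting uniqueness. Playing the better of the two in each row gives height above $v$, and playing the worse gives height below $v$. So the slice has dimension $k(n-1)-1$. ∎

### B.3 Proof of Theorem 6

Any menu inside $\mathcal M$ meets every $\mathcal M_x$ and is closed, so it contains all pinned points. Sufficiency now follows from Lemma 2.

For the converse, we may assume $\varphi^+\in\mathcal M$. Let $q$ be an extreme point of $\mathcal M$ that is not pinned. For every sufficiently small open ball $U$ around $q$, the set $\mathcal M\setminus U$ meets every $\mathcal M_x$. So $\mathcal M'=\operatorname{conv}(\mathcal M\setminus U)$ is a menu. It omits $q$, because $q$ is extreme. Now suppose $q\in\mathcal M^-$.

In case 1, choose $U$ to contain no extreme point outside the floor. For every $u$, the value $V(\mathcal M,u)$ is attained at an extreme point of $\mathcal M$. If that point is outside the floor, it lies in $\mathcal M'$, and the value is unchanged. If it is on the floor, the value cannot decrease. So $\mathcal M'$ weakly dominates $\mathcal M$, and Lemma 2 shows that it dominates.

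In case 2, the set $\mathcal M''=\mathcal M\cap\{\ell\ge\ell(q)+\eta\}$ contains $\mathcal M\setminus U$ for small $\eta>0$, so it is a menu. Every removed point is lower than every remaining point. Hence $\mathcal M''$ weakly dominates $\mathcal M$, and Lemma 2 again applies. ∎

### B.4 Proof of Theorem 8

Affine maps on $Y$ extend to linear maps. Constant maps therefore show that the menu $\mathcal M$ is no-regret. As in the proof of Theorem 4, it suffices to show that $\mathcal M^-\subseteq\mathcal S^-$.

Write $\varphi\in\mathcal M^-$ as a finite mixture $\mathbb E[x\otimes y]$. Since $\ell(\varphi)=v$, its marginal $\mathbb E[x]$ is the minimax strategy $x^*$. So every $x$ in the mixture lies in the smallest face of $X$ containing $x^*$.

Fix an affine function $\lambda:Y\to[0,1]$, and let $\delta=\mathbb E[\lambda(y)(x-x^*)]$. For $y^0,y^1\in\mathsf{BR}(x^*)$, the map $Ay=y^0+\lambda(y)(y^1-y^0)$ sends $Y$ into $Y$. Hence
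$$v\ \ge\ \mathbb E[\ell(x\otimes Ay)]=v+\ell\big(\delta\otimes(y^1-y^0)\big).$$
Exchanging $y^0$ and $y^1$ shows that $\ell(\delta\otimes y)$ is constant on $\mathsf{BR}(x^*)$.

For small $\eta$ of either sign, $x^*+\eta\delta$ lies in $X$, and its best responses lie in $\mathsf{BR}(x^*)$. So $\mu(x^*+\eta\delta)$ is affine in $\eta$ near $0$. Since $x^*$ is the unique minimizer of $\mu$, we get $\delta=0$.

The functions $\lambda$ span all affine functions on $Y$. Therefore $\mathbb E[(x-x^*)\otimes y]=0$, that is, $\varphi=x^*\otimes\mathbb E[y]$. This product has height $v$, so it lies in $\mathcal S^-$. ∎

### B.5 Proof of Theorem 9

The optimizer picks $i\in\{1,2,3\}$. Each of two equally likely types $c$ picks $y_c\in\{-1,1\}$ and receives $y_c\,d_c(i)$, where
$$d_1=(1,-1,0),\qquad d_2=(0,1,-1).$$
The unique best outcome is $i=2$ with $y=(-1,1)$. Each of the four pure strategies is the unique best response to some $x$. So (A1) and (A2) hold. Moreover, $\mu(x)=\frac12(|x_1-x_2|+|x_2-x_3|)$. The unique minimax strategy $x^*$ is uniform, $v=0$, and $\mathcal S^-=x^*\otimes Y$.

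Let $\mathcal M$ be the set of outcomes in which neither type gains by applying a function to its own action. This is a polytope with $\mathcal S\subseteq\mathcal M\subseteq\mathcal N$. Consider the outcome in which $i$ is uniform, $y_1=1$ exactly when $i=3$, and $y_2=1$ always. Conditioned on $y_c$, the mean of $d_c(i)$ is zero for both types. So this outcome lies in $\mathcal M^-$. It is not a product, so $\mathcal M^-\ne\mathcal S^-$. By Theorem 6, $\mathcal M$ is dominated. ∎

### B.6 Proof of Lemma 11

**Coordinates.** Normalize $\ell$ so that $v=0$ and $\ell(\varphi^+)=1$. Choose a rational point in the relative interior of $\mathcal N^-$ and outside the affine hull of $\mathcal S^-$. Use it as the origin of the affine hull of $\Phi$, and let $d$ be the vector from it to $\varphi^+$. We shift every payoff to vanish at the origin.

By the dimension assumption, the span of $\mathcal N^-$ contains a rational $15$-dimensional subspace $H$ that meets the span of $\mathcal S^-$ only at $0$. Declare a rational basis of $H$ to be orthonormal, taking it short enough that the ball of radius $8$ lies in $\mathcal N^-$. We may prescribe three parts of a payoff independently: its restriction to $H$, a constant value on $\mathcal S^-$, and its value at $d$.

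Split $H$ into three orthogonal copies of $\mathbb R^5$, indexed by $c$ modulo $3$. For a point or set in $\mathbb R^5$, a superscript $c$ denotes its copy in block $c$.

**The menu.** Define the *bowl* $P$ and, for a unit vector $\nu\in H$, the *ridge* $L_\nu$:
$$P=\{tz+t^2d:\ z\in H,\ \|z\|\le1,\ 0\le t\le\tfrac12\},$$
$$L_\nu=\{(t+t^2)\nu+t^2d:\ 0\le t\le\tfrac12\}.$$
A point with parameter $t$ has height $t^2$. Let
$$\Gamma_c=\{(x^{c-1}+y^c)/\sqrt2:(x,y)\in E\},$$
and add the single vector $z_0^0$ to $\Gamma_0$. The three sets $\Gamma_c$ are compact. They are disjoint, since their elements are supported on different sets of blocks. Put
$$P_c=P\cup\bigcup_{\nu\in\Gamma_c}L_\nu .$$
For each vertex $p$ of $\mathcal S^-$, let
$$W_p=\{(1-t)p+tz+t^2d:\ z\in H,\ \|z+z_0^0\|\le3,\ 0\le t\le\tfrac12\},$$
and let $W=\bigcup_pW_p$. The ridges will carry the forcing along $E$. The set $W$ will stop $\mathcal S^-$ from directly forcing any point of the spheres other than $z_0^0$. Our menu is
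$$\mathcal M=\operatorname{conv}\Big(\mathcal S\cup W\cup\bigcup_c(Z^c+P_c)\Big).$$

A point of $Z^c+P_c$ equals $(1-t^2)w+t^2d$ for some $w\in H$ with $\|w\|\le3$. A point of $W_p$ equals $(1-t)p+(t-t^2)w+t^2d$ for some $w\in H$ with $\|w\|\le8$. Both are convex combinations of points of $\mathcal N$. So $\mathcal M$ is a no-regret menu, with floor
$$\mathcal M^-=\operatorname{conv}(\mathcal S^-\cup Z^0\cup Z^1\cup Z^2).$$
Carathéodory's theorem turns the definition of $\mathcal M$ into a first-order formula.

**Claim.** *Suppose a payoff equals $\langle a,\cdot\rangle$ on $H$, with $\|a\|=1$, and equals $-s$ at $d$, with $s\ge2$. Then:*

*(i) Every maximizer over $P_c$ has parameter $t\in[\frac1{2s},\frac1{2(s-1)}]$ and value in $[\frac1{4s},\frac1{4(s-1)}]$.*

*(ii) A maximizer on the bowl has $t=\frac1{2s}$ and value $\frac1{4s}$. A maximizer on $L_\nu$ has $\langle a,\nu\rangle\ge\sqrt{1-1/s}$.*

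*(iii) The value $\frac1{4(s-1)}$ is attained if and only if $a\in\Gamma_c$, and the maximizer is then unique.*

On the bowl, the best value for a given $t$ is $t-st^2$. This peaks at $t=\frac1{2s}$ with value $\frac1{4s}$. On $L_\nu$, write $\alpha=\langle a,\nu\rangle$. The value is $\alpha t-(s-\alpha)t^2$, which can be positive only if $\alpha>0$. It then peaks at $t=\frac{\alpha}{2(s-\alpha)}$ with value $\frac{\alpha^2}{4(s-\alpha)}$, and both expressions increase strictly with $\alpha\le1$. The ridge does at least as well as the bowl only if $\alpha^2s\ge s-\alpha$. This implies $\alpha^2\ge1-1/s$ and $t\ge\frac1{2\alpha s}\ge\frac1{2s}$. The claim follows.

**Proof of part 1.** Let $\mathcal M'$ weakly dominate $\mathcal M$, so that $\mathcal S\subseteq\mathcal M'\subseteq\mathcal M$.

We first show that $z_0^0\in\mathcal M'$. Take $u=\langle z_0^0,\cdot\rangle$ on $H$, with $u=1$ on $\mathcal S^-$ and $u(d)=0$. Its maximum over $\mathcal M^-$ is attained on $\mathcal S^-\subseteq\mathcal M'$. For large $s$, the maximum of $u-s\ell$ is:

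- $1$ on $\mathcal S$;
- $1+\frac1{4s}$ on $W$;
- less than $1$ on $Z^1+P_1$ and on $Z^2+P_2$;
- $1+\frac1{4(s-1)}$ on $Z^0+P_0$, attained at a unique point.

By Lemma 3, that point lies in $\mathcal M'$. It tends to $z_0^0$ as $s\to\infty$.

Next, suppose $(x,y)\in E$ and $x^{c-1}\in\mathcal M'$. We show that $y^c\in\mathcal M'$. Let $\nu=(x^{c-1}+y^c)/\sqrt2$. Take $u=\langle\nu,\cdot\rangle$ on $H$, with $u=-10$ on $\mathcal S^-$ and $u(d)=0$. Then $x^{c-1}$ maximizes $u$ over $\mathcal M^-$. For large $s$, the payoff $u-s\ell$ is negative on $\mathcal S\cup W$. On $Z^c+P_c$ it attains $\frac1{\sqrt2}+\frac1{4(s-1)}$ at a unique point. By (iii), its maximum on each of the other two sums is strictly smaller. So that point lies in $\mathcal M'$ by Lemma 3, and it tends to $y^c$.

Along the given path, we conclude that $z_k^{\,k\bmod3}\in\mathcal M'$ for all $k$. Since $\mathcal M'$ is closed, it contains $z_\infty^c$ for each $c$. Every point of $Z$ is a successor of $z_\infty$, so $\mathcal M'$ contains all three spheres. Hence $\mathcal M^-\subseteq\mathcal M'$, and $\mathcal M'=\mathcal M$ by Lemma 2.

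**Proof of part 2.** For small $\varepsilon>0$, let $B=R\cup(1-\varepsilon)Z$, and define
$$\mathcal M_\varepsilon=\operatorname{conv}\Big(\mathcal S\cup W\cup\bigcup_c(B^c+P_c)\cup\big(\mathcal M\cap\{\ell\ge\varepsilon\}\big)\Big).$$
This is a menu inside $\mathcal M$. It omits $z^0$ for each $z\in Z\setminus R$. Indeed, the payoff that equals $\langle z^0,\cdot\rangle$ on $H$ and $0$ on $\mathcal S^-$ is below $1$ on the floor of $\mathcal M_\varepsilon$. By Lemma 2, it suffices to show that $\mathcal M_\varepsilon$ weakly dominates $\mathcal M$ for some $\varepsilon$.

Suppose not. Then, along a sequence $\varepsilon\to0$, there are payoffs $u$ with
$$V(\mathcal M_\varepsilon,u)<V(\mathcal M,u).\tag{4}$$
All objects below depend on $\varepsilon$, and we pass to subsequences freely. Write $u=\langle a,\cdot\rangle$ on $H$ and $u(d)=-s$.

Let $\varphi$ be an extreme point of $\mathcal M$ that is a highest maximizer of $u$. By (4), $\varphi\notin\mathcal M_\varepsilon$ and $\ell(\varphi)>0$. Therefore
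$$\varphi=y^c+\rho,\qquad y\in Z\setminus R,\quad\rho\in P_c,$$
where $\rho$ has parameter $0<t<\sqrt\varepsilon$. Here $y^c$ maximizes $u$ over $Z^c$, and $\rho$ maximizes $u$ over $P_c$.

If $a=0$, the optimality of this interior $t$ forces $s=0$. Then $y^c+d/4$ is a higher maximizer, a contradiction. So we may rescale to $\|a\|=1$. Comparing $\rho$ with the bowl point $2ta+4t^2d$ gives
$$2t-4st^2\le u(\rho)\le t+t^2-st^2.$$
Thus $s\ge\frac{1-t}{3t}\to\infty$, and the Claim applies.

Let $\psi$ be an extreme point of $\mathcal M_\varepsilon$ that maximizes $u$. By (4), $\ell(\psi)<t^2<\varepsilon$. If $\psi\in\mathcal S$, it is a vertex of $\mathcal S$. For small $\varepsilon$ it is then a vertex of $\mathcal S^-$, and so it lies in $W$. This leaves two cases.

*Case 1: $\psi\in W_p$.* The best value on $W_p$ at parameter $t'$ is $u(p)+rt'-st'^2$, where
$$r=3-\langle a,z_0^0\rangle-u(p).$$
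Since $u(p)\le u(\varphi)\le1+o(1)$, we have $r\ge1-o(1)$. So $\psi$ has parameter $\min\{\frac r{2s},\frac12\}$. This is less than $t\le\frac1{2(s-1)}$, which gives $r\le1+o(1)$.

It follows that $\langle a,z_0^0\rangle\to1$ and $u(p)\to1$. Since $u(\varphi)\ge u(p)$ and $u(\rho)\to0$, we also get $\langle a,y^c\rangle\to1$. Hence $y^c\to z_0^0$. This contradicts $y\notin R$ and $z_0\in\operatorname{int}R$.

*Case 2: $\psi=b^{c'}+\rho'$, with $b\in B$ and $\rho'$ a maximizer over $P_{c'}$.* If $c'=c$, then $b^c+\rho$ is a maximizer over $\mathcal M_\varepsilon$ of height $\ell(\varphi)$, contradicting (4). So $c'\ne c$.

By (i), $\rho'$ has parameter at least $\frac1{2s}$, so $t>\frac1{2s}$. By (ii), $\rho$ lies on a ridge, and $a$ converges to some $\nu\in\Gamma_c$. The compact set $\Gamma_{c'}$ does not contain $\nu$, so $\rho'$ eventually lies on the bowl. Hence $u(\rho')=\frac1{4s}\le u(\rho)$.

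The point $\hat\varphi=(1-\varepsilon)y^c+\rho$ lies in $\mathcal M_\varepsilon$ and has height $\ell(\varphi)$. By (4) it is not a maximizer, so
$$u(\psi)>u(\hat\varphi).\tag{5}$$
If $b=(1-\varepsilon)z$ for some $z\in Z$, then
$$u(\psi)=(1-\varepsilon)\,u(z^{c'}+\rho')+\varepsilon\,u(\rho')\le(1-\varepsilon)\,u(\varphi)+\varepsilon\,u(\rho)=u(\hat\varphi),$$
which contradicts (5). So $b\in R$.

Pass to limits $b\to\bar b\in R$ and $y\to\bar y\notin\operatorname{int}R$, with $c$ and $c'$ fixed. Since $u(\rho)$ and $u(\rho')$ tend to $0$, inequality (5) gives
$$\langle\nu,\bar b^{\,c'}\rangle\ \ge\ \langle\nu,\bar y^{\,c}\rangle=\max_{z\in Z}\langle\nu,z^c\rangle>0.$$
So $\nu$ is nonzero on two blocks, and $\nu=(x^{c-1}+w^c)/\sqrt2$ for some $(x,w)\in E$. The display then forces $\bar y=w$, $c'=c-1$ and $\bar b=x$. Thus $\bar y\in E(R)\subseteq\operatorname{int}R$, a contradiction.

Both cases are impossible, so $\mathcal M_\varepsilon$ dominates $\mathcal M$ for some $\varepsilon>0$. ∎
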